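\documentclass[a4paper,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\col}[2]{\left(\begin{smallmatrix}{#1}\\{#2}\end{smallmatrix}\right)}

\title{A Short Proof that Geometric Nontermination Arguments Are Complete
for Deterministic Linear Loops over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for Geometric Nontermination Arguments}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Consider a loop \texttt{while} $G\vec x \leq \vec g$ \texttt{do}
$\vec x := M\vec x + \vec m$ with $n$ real variables and an unconstrained
initial state. Leike and Heizmann showed that if the loop is nonterminating
and all eigenvalues of $M$ are real and nonnegative, then it has a geometric
nontermination argument of size at most $n$. We give a short proof of this
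theorem. It uses only the Cayley--Hamilton theorem and one elementary lemma on
the signs of real sequences, and it produces the nontermination argument by an
explicit formula. A further averaging step removes the assumption on the
eigenvalues.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

No algorithm decides termination for all programs, so analysis tools search for
finite certificates of a fixed shape. A failed search is informative only if
the shape is \emph{complete} for the program at hand, that is, if a certificate
exists whenever the property holds. Leike and Heizmann~\cite{LH18} introduced
\emph{geometric nontermination arguments (GNTAs)}, which describe an infinite
execution by one state and finitely many directions of growth. Their main
theorem says that GNTAs are complete for deterministic linear loops over the
reals whose update matrix has only nonnegative real eigenvalues.

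This paper gives a simpler proof of that theorem. The original proof splits off
the subspaces on which an execution is bounded, using a fixed point lemma and
the decomposition theorem for polyhedra. It then passes to the Jordan normal
form, changes the basis twice more, and treats the eigenvalue $1$ with a nested
ranking function. We need none of these steps, because the GNTA can be read off
from repeated differences of one infinite execution.

Our setting is that of the original theorem: the variables are real, the guard
is a conjunction of nonstrict linear inequalities, the update is affine, and no
code precedes the loop.

The idea can be seen in the following program, which is
\cite[Ex.~14]{LH18} with an additional variable $c$.
\begin{equation}\label{eq:example}
\texttt{while } (a \geq b \land b \geq 0 \land c \geq 0)
\texttt{ do } (a, b, c) := (3a,\; b + 1,\; c/2)
\end{equation}
It has the infinite execution $\vec x(t) = (3^t, t, 2^{-t})^T$. The directions
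in a GNTA must be rays of the guard polyhedron. The increments of this
execution are not rays, since $c$ decreases. We therefore cancel the growth
rates $\frac12, 1, 1$ one after the other, \emph{starting with the smallest}:
\begin{align*}
\vec p(t)   &:= 2\vec x(t+1) - \vec x(t)      = (5 \cdot 3^t,\; t+2,\; 0)^T, \\
\vec u_2(t) &:= \vec p(t+1) - \vec p(t)       = (10 \cdot 3^t,\; 1,\; 0)^T, \\
\vec u_1(t) &:= \vec u_2(t+1) - \vec u_2(t)   = (20 \cdot 3^t,\; 0,\; 0)^T.
\end{align*}
The first line is again an execution, the other two consist of rays, and the
last is a geometric sequence. Up to scaling and a shift of the starting point,
these three lines are a GNTA. The same procedure works in general, because
cancelling the slowest rate never turns an eventually positive sequence into an
eventually negative one.

After fixing notation (Section~\ref{sec:preliminaries}) and recalling GNTAs
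(Section~\ref{sec:gnta}), we prove this fact about signs
(Section~\ref{ssec:signs}) and derive the completeness theorem from it
(Section~\ref{ssec:nonnegative}). These two subsections are the entire proof.
We then show that, for the same class of loops, negative and complex
eigenvalues can be allowed as well (Section~\ref{ssec:arbitrary}). Leike and
Heizmann anticipated this extension in the conclusion of~\cite{LH18}.


\section{Preliminaries}
\label{sec:preliminaries}

Inequalities between vectors are read entrywise, and eigenvalues are counted
with algebraic multiplicity. A statement about $t \in \N = \{0, 1, \ldots\}$
holds \emph{eventually} iff it holds for all sufficiently large $t$.

\subsection{Linear Loop Programs}

\begin{definition}[Deterministic Linear Loop Program]\label{def:loop}
A \emph{deterministic linear loop program} $L$ with $n$ variables has the form
\[
\texttt{\upshape while } (G\vec x \leq \vec g)
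\texttt{\upshape\ do } \vec x := M\vec x + \vec m,
\]
where $G \in \R^{r \times n}$, $\vec g \in \R^r$, $M \in \R^{n \times n}$, and
$\vec m \in \R^n$.
\end{definition}

\begin{definition}[Nontermination]\label{def:nontermination}
An \emph{infinite execution} of $L$ is a sequence
$\vec x(0), \vec x(1), \ldots$ in $\R^n$ with $G\vec x(t) \leq \vec g$ and
$\vec x(t+1) = M\vec x(t) + \vec m$ for all $t \in \N$. The program $L$ is
\emph{nonterminating} iff it has an infinite execution.
\end{definition}

\subsection{Homogeneous Coordinates}

As usual, we make the update linear by adding a constant coordinate. Let
\[
\hat M := \begin{pmatrix} M & \vec m \\ 0 & 1 \end{pmatrix}
\qquad\text{and}\qquad
H := \begin{pmatrix} -G & \;\vec g \end{pmatrix}.
\]
For $\vec x, \vec u \in \R^n$ we have
\begin{equation}\label{eq:dictionary}
\begin{aligned}
\hat M \col{\vec x}{1} &= \col{M\vec x + \vec m}{1}, \qquad&
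H \col{\vec x}{1} &= \vec g - G\vec x, \\
\hat M \col{\vec u}{0} &= \col{M\vec u}{0}, &
H \col{\vec u}{0} &= -G\vec u.
\end{aligned}
\end{equation}
Hence $L$ is nonterminating iff some $\vec z \in \R^{n+1}$ satisfies
\begin{equation}\label{eq:witness}
\vec z \text{ has last coordinate } 1, \text{ and }
H \hat M^t \vec z \geq \vec 0 \text{ for all } t \in \N.
\end{equation}
The eigenvalues of $\hat M$ are those of $M$ and one additional $1$. The only
theorem that our proof of completeness relies on is the following.

\begin{theorem}[Cayley--Hamilton]\label{thm:cayley-hamilton}
If $\chi$ is the characteristic polynomial of a square matrix $B$, then
$\chi(B) = 0$.
\end{theorem}


\section{Geometric Nontermination Arguments}
\label{sec:gnta}

Leike and Heizmann define GNTAs for a loop with transition relation
$A\col{\vec x}{\vec x'} \leq \vec b$ that is preceded by a
stem~\cite[Def.~5]{LH18}. For a deterministic loop, this system consists of
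$G\vec x \leq \vec g$ and the two inequalities expressing
$\vec x' = M\vec x + \vec m$. As there is no stem, their initiation condition
holds for every choice of the state $\vec x_0$ before the stem, so we omit
both. What remains is the following.

\begin{definition}[Geometric Nontermination Argument]\label{def:gnta}
A \emph{GNTA of size} $k \geq 0$ for $L$ is a tuple
$(\vec x_1, \vec y_1, \ldots, \vec y_k, \lambda_1, \ldots, \lambda_k,
\mu_1, \ldots, \mu_{k-1})$ with these properties.
\begin{description}
\item[\textup{(domain)}]
  $\vec x_1, \vec y_1, \ldots, \vec y_k \in \R^n$, and all $\lambda_i$ and
  $\mu_i$ are nonnegative reals.
\item[\textup{(point)}]
  $G\vec x_1 \leq \vec g$ and
  $M\vec x_1 + \vec m = \vec x_1 + \sum_{i=1}^k \vec y_i$.
\item[\textup{(ray)}]
  $G\vec y_i \leq \vec 0$ and
  $M\vec y_i = \lambda_i \vec y_i + \mu_{i-1} \vec y_{i-1}$ for
  $1 \leq i \leq k$, where the last summand is absent for $i = 1$.
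\end{description}
\end{definition}

For the reader's convenience we recall why a GNTA is a certificate; see
\cite[Prop.~6]{LH18} and \cite[Sect.~6.3]{BGOW25}. This is not needed for
completeness.

\begin{proposition}[Soundness]\label{prop:soundness}
A deterministic linear loop program that has a GNTA is nonterminating.
\end{proposition}
\begin{proof}
Let $C$ be the set of nonnegative linear combinations of the $\vec y_i$. By
(domain) and (ray), every $\vec y \in C$ satisfies $G\vec y \leq \vec 0$ and
$M\vec y \in C$. By (point), the state $\vec x_1 + \vec y$ therefore satisfies
the guard, and its successor $\vec x_1 + \sum_i \vec y_i + M\vec y$ lies in
$\vec x_1 + C$ again.
\qed
\end{proof}


\section{Completeness}
\label{sec:completeness}

We begin with a lemma on real sequences. Applying it to each inequality of the
guard will give the completeness theorem.

\subsection{Eventual Signs}
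\label{ssec:signs}

\begin{lemma}[Signs]\label{lem:signs}
Let $\lambda_1 \geq \ldots \geq \lambda_d \geq 0$, and let
$s_0, \ldots, s_d \colon \N \to \R$ be sequences with $s_0 = 0$ and
\[
s_i(t+1) = \lambda_i s_i(t) + s_{i-1}(t)
\qquad\text{for } 1 \leq i \leq d \text{ and } t \in \N.
\]
If $s_d$ is nonnegative, then every $s_i$ is eventually nonnegative.
\end{lemma}
\begin{proof}
Let $j$ be the least index such that $s_j$ is not eventually zero; if there is
none, we are done. Eventually $s_j(t+1) = \lambda_j s_j(t)$. So $\lambda_j > 0$,
and there is a $c \neq 0$ such that eventually $s_j(t) = c\lambda_j^t$. For
$i \geq j$ put $a_i(t) := s_i(t) / (c\lambda_j^{t+j-i})$. We show by induction
on $i$ that eventually $a_i(t) \geq 1$.

For $i = j$ this is clear. For $i > j$, the induction hypothesis and
$0 \leq \lambda_i/\lambda_j \leq 1$ give, eventually,
\[
a_i(t+1) \;=\; \frac{\lambda_i}{\lambda_j}\, a_i(t) + a_{i-1}(t)
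\;\geq\; \min\{a_i(t), 0\} + 1.
\]
From then on, $a_i$ gains at least $1$ per step as long as it is negative. So
it reaches a nonnegative value, and all later values are at least $1$.

Thus $s_j, \ldots, s_d$ eventually have the sign of $c$, and $c > 0$ because
$s_d$ is nonnegative. The sequences $s_i$ with $i < j$ are eventually zero.
\qed
\end{proof}

\subsection{Nonnegative Eigenvalues}
\label{ssec:nonnegative}

The following is \cite[Thm.~11]{LH18}, with the size made explicit.

\begin{theorem}[Completeness]\label{thm:completeness}
Let $L$ be a nonterminating deterministic linear loop program with $n$
variables, and suppose that all eigenvalues of $M$ are real and nonnegative.
Then $L$ has a GNTA of size $k \leq n$, where $k$ is the number of eigenvalues
of $M$ in $[1, \infty)$.
\end{theorem}
\begin{proof}
Choose $\vec z$ as in \eqref{eq:witness}. Let
$\lambda_1 \geq \ldots \geq \lambda_d \geq 0$ be the eigenvalues of $\hat M$,
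so $d = n + 1$. By the definition of $k$,
\begin{equation}\label{eq:position-of-one}
\lambda_{k+1} = 1 \qquad\text{and}\qquad \lambda_i < 1 \text{ for } i > k+1,
\end{equation}
and by Theorem~\ref{thm:cayley-hamilton},
\begin{equation}\label{eq:annihilated}
(\hat M - \lambda_1 I) \cdots (\hat M - \lambda_d I)\, \vec z = \vec 0.
\end{equation}

\paragraph{Part 1: Taking differences.}
Define $\vec w_d := \vec z$ and
$\vec w_{i-1} := (\hat M - \lambda_i I)\vec w_i$ for $i = d, \ldots, 1$. Then
$\vec w_0 = \vec 0$ by \eqref{eq:annihilated}, and
\begin{equation}\label{eq:chain}
\hat M \vec w_i = \lambda_i \vec w_i + \vec w_{i-1}
\qquad\text{for } 1 \leq i \leq d.
\end{equation}
For each row $\vec h^T$ of $H$, the sequences
$s_i(t) := \vec h^T \hat M^t \vec w_i$ satisfy the hypotheses of
Lemma~\ref{lem:signs} by \eqref{eq:chain} and \eqref{eq:witness}. There are
finitely many rows, so there is a $t$ with $H \hat M^t \vec w_i \geq \vec 0$
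for all $i$. Replacing $\vec z$ by $\hat M^t \vec z$ preserves
\eqref{eq:witness} and \eqref{eq:annihilated}, and it replaces each $\vec w_i$
by $\hat M^t \vec w_i$. So we may assume that
\begin{equation}\label{eq:in-cone}
H\vec w_i \geq \vec 0 \qquad\text{for all } i.
\end{equation}

\paragraph{Part 2: Reading off the GNTA.}
The map $\hat M - \lambda I$ multiplies the last coordinate by $1 - \lambda$.
By \eqref{eq:position-of-one}, the last coordinate of $\vec w_{k+1}$ is
therefore $\tau := \prod_{i > k+1} (1 - \lambda_i) > 0$, and that of
$\vec w_k, \ldots, \vec w_0$ is $0$. Write
$\vec w_{k+1} = \tau\col{\vec p}{1}$ and $\vec w_i = \tau\col{\vec u_i}{0}$ for
$0 \leq i \leq k$. Then $\vec u_0 = \vec 0$, and \eqref{eq:dictionary} turns
\eqref{eq:in-cone} and \eqref{eq:chain} into
\begin{align*}
G\vec p &\leq \vec g, & M\vec p + \vec m &= \vec p + \vec u_k, \\
G\vec u_i &\leq \vec 0, & M\vec u_i &= \lambda_i \vec u_i + \vec u_{i-1}
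\qquad\text{for } 1 \leq i \leq k.
\end{align*}
Recall that $\lambda_1, \ldots, \lambda_k \geq 1$, and set
\[
\vec x_1 := \vec p + \sum_{i=1}^k \vec u_i, \qquad
\vec y_i := \lambda_i \vec u_i \;\;(1 \leq i \leq k), \qquad
\mu_i := \frac{\lambda_{i+1}}{\lambda_i} \;\;(1 \leq i < k).
\]
Condition (domain) is clear. Multiplying the two relations for $\vec u_i$ by
$\lambda_i$ gives (ray). Finally, (point) holds because
$G\vec x_1 \leq G\vec p \leq \vec g$ and
\[
M\vec x_1 + \vec m
= \vec p + \vec u_k + \sum_{i=1}^k (\vec u_{i-1} + \lambda_i \vec u_i)
= \vec x_1 + \sum_{i=1}^k \vec y_i.
\]
This includes the case $k = 0$, in which $\vec x_1 = \vec p$ is a fixed point.
\qed
\end{proof}

\begin{example}[The Construction]
For the program \eqref{eq:example}, the eigenvalues of $\hat M$ are
$3, 1, 1, \frac12$, and $k = 2$. The vector $\vec z = (1, 0, 1, 1)^T$ already
satisfies \eqref{eq:in-cone}. We get $\tau = \frac12$, $\vec p = (5, 2, 0)^T$,
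$\vec u_2 = (10, 1, 0)^T$, and $\vec u_1 = (20, 0, 0)^T$, which are the values
from the introduction at $t = 0$. The resulting GNTA is
\begin{gather*}
\vec x_1 = (35, 3, 0)^T, \qquad
\vec y_1 = (60, 0, 0)^T, \qquad
\vec y_2 = (10, 1, 0)^T, \\
\lambda_1 = 3, \qquad \lambda_2 = 1, \qquad \mu_1 = \tfrac13.
\end{gather*}
\end{example}

\subsection{Arbitrary Eigenvalues}
\label{ssec:arbitrary}

This subsection goes beyond the theorem of Leike and Heizmann. Negative and
complex eigenvalues can be removed by averaging consecutive states of an
execution. The weights come from a classical fact~\cite{Poincare83,VH18}.

\begin{lemma}[Nonnegative Multiples]\label{lem:multiples}
Every real polynomial $Q$ without a root in $[0, \infty)$ divides a nonzero
polynomial with nonnegative coefficients.
\end{lemma}
\begin{proof}
The conclusion is preserved under products, so it suffices to treat the monic
irreducible factors of $Q$. A factor $X + a$ with $a > 0$ has nonnegative
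coefficients itself. For a factor $(X - \zeta)(X - \bar\zeta)$, where $\zeta$
has argument $\theta \in (0, \pi)$, let $N := \lceil \pi/(2\theta) \rceil$.
Then $\pi/2 \leq N\theta < 3\pi/2$, so $\mathrm{Re}(\zeta^N) \leq 0$. The
factor divides
\[
(X^N - \zeta^N)(X^N - \bar\zeta^N)
= X^{2N} - 2\,\mathrm{Re}(\zeta^N) X^N + |\zeta|^{2N},
\]
whose coefficients are nonnegative.
\qed
\end{proof}

\begin{theorem}[Completeness for Arbitrary Eigenvalues]\label{thm:arbitrary}
Every nonterminating deterministic linear loop program with $n$ variables has a
GNTA of size $k \leq n$, where $k$ is the number of real eigenvalues of $M$ in
$[1, \infty)$.
\end{theorem}
\begin{proof}
Let $\lambda_1 \geq \ldots \geq \lambda_d$ be the nonnegative real eigenvalues
of $\hat M$. They satisfy \eqref{eq:position-of-one}. The characteristic
polynomial of $\hat M$ is $Q \cdot \prod_{i=1}^d (X - \lambda_i)$, where $Q$
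has no root in $[0, \infty)$. By Lemma~\ref{lem:multiples}, $Q$ has a multiple
$R$ with nonnegative coefficients, which we scale so that $R(1) = 1$.

Let $\vec z'$ satisfy \eqref{eq:witness}, and put
$\vec z := R(\hat M)\vec z'$. This is a convex combination of vectors
$\hat M^j \vec z'$, so it satisfies \eqref{eq:witness} too. Since $Q$ divides
$R$, it satisfies \eqref{eq:annihilated} by Theorem~\ref{thm:cayley-hamilton}.
Parts~1 and~2 of the proof of Theorem~\ref{thm:completeness} use only
\eqref{eq:witness}, \eqref{eq:position-of-one}, \eqref{eq:annihilated}, and
$\lambda_1 \geq \ldots \geq \lambda_d \geq 0$, so they apply unchanged.
\qed
\end{proof}

\begin{example}[The Initial State Must Be Free]\label{ex:free}
The program
\[
\texttt{while } (a \geq 0 \land b \geq 0 \land a + b \geq 1)
\texttt{ do } (a, b) := (2b, 2a)
\]
has the eigenvalues $\pm 2$ and runs forever from $(1, 0)^T$. With
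$R = (X + 2)/3$, the construction gives the GNTA
$\vec x_1 = \vec y_1 = (\frac43, \frac43)^T$, $\lambda_1 = 2$. But no GNTA has
$\vec x_1 = (1, 0)^T$: the increment $(-1, 2)^T$ would have to be a sum of rays
of the guard, and all these rays are nonnegative. So
Theorem~\ref{thm:arbitrary} does not extend to programs with a stem.
\end{example}


\section{Related Work}
\label{sec:related-work}

GNTAs and Theorem~\ref{thm:completeness} are due to Leike and
Heizmann~\cite{LH18}, who had earlier treated a single geometric
series~\cite{LH14}. Theirs is the only earlier proof of the theorem that we
know of, and it already sorts the eigenvalues by size. Ben-Amram, Genaim,
Ouaknine, and Worrell~\cite[Sect.~6.3]{BGOW25} survey GNTAs and relate them to
polyhedral recurrent sets.

The tools we use have precedents. The partial products of the factors
$\hat M - \lambda_i I$ are those of Putzer's method for avoiding the Jordan
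normal form~\cite{Putzer66}; see~\cite{EH98} for the version for matrix powers.
Lemma~\ref{lem:signs} is a form of the familiar principle that the dominant
term of an exponential polynomial determines its eventual sign. Its proof
follows the phase-by-phase reasoning behind nested ranking
functions~\cite{LH15}. Dominant terms also underlie the decision procedures of
Tiwari~\cite{Tiwari04} and Braverman~\cite{Braverman06}, and the insight that
nontermination over the reals is governed by the positive eigenvalues comes
from their work. Theorem~\ref{thm:arbitrary} expresses this insight in terms of
GNTAs. Our contribution is the observation that Putzer's products, taken from
the smallest eigenvalue upwards along a tail of an execution, yield a GNTA
directly.

Recent work settles the termination problem over the reals for nondeterministic
linear constraint loops with rational coefficients. Karimov, Ouaknine, and
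Worrell~\cite{KOW26} prove decidability. They show that a nonterminating loop
has an exponential-polynomial execution with all rates at least $1$, and a
recurrent translate of a cone with at most $n$ generators. Their linear program
for polynomial executions~\cite[Thm.~12]{KOW26} uses iterated differences and
is the counterpart of our relations for $\vec p$ and $\vec u_i$ when
$\lambda_1 = \ldots = \lambda_k = 1$. Wang and Tan~\cite{WT26} and Zhao, Zhao,
and Gan~\cite{ZZG26} show that nontermination of such loops is in NP. These
results cover nondeterminism, which ours do not, and they require much longer
arguments. We use none of them.


\section{Conclusion}
\label{sec:conclusion}

For deterministic linear loops over the reals with nonstrict guards and no
stem, completeness of GNTAs follows from the Cayley--Hamilton theorem and one
lemma on signs. After an averaging step, the same proof covers every update
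matrix.

The proof also identifies all scalar parameters in advance. One may take for
$\lambda_1 \geq \ldots \geq \lambda_k$ the real eigenvalues of $M$ that are at
least $1$, and $\mu_i = \lambda_{i+1}/\lambda_i$. With these values,
Definition~\ref{def:gnta} is a single system of linear constraints on
$\vec x_1, \vec y_1, \ldots, \vec y_k$, and it is feasible exactly when the
loop is nonterminating.


\appendix

\section{List of Notation}

\begin{tabular}{ll}
$G, \vec g$;\; $M, \vec m$ & guard and update of the loop $L$ \\
$H$;\; $\hat M$ & guard and update in homogeneous coordinates \\
$n$ & number of program variables \\
$d$ & number of nonnegative real eigenvalues of $\hat M$ \\
$\lambda_1, \ldots, \lambda_d$ & these eigenvalues, largest first \\
$k$ & number of real eigenvalues of $M$ in $[1, \infty)$ \\
$\vec z$ & first state of an infinite execution, with a $1$ appended \\
$\vec w_i$ & $(\hat M - \lambda_{i+1} I) \cdots (\hat M - \lambda_d I)\vec z$ \\
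$\vec p$;\; $\vec u_i$ & state given by $\vec w_{k+1}$; ray given by $\vec w_i$ for $i \leq k$
\end{tabular}

\end{document}
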